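# A Note on Support Vector Machine Degeneracy Without Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

A soft-margin Support Vector Machine (SVM) is degenerate when its optimal weight vector is $\mathbf w=\mathbf 0$. Rifkin, Pontil and Verri characterized the training sets for which this happens, and described the polyhedron of single points whose addition causes it. We prove their characterization in full by two short computations with the primal objective, using neither the KKT conditions nor a duality theorem. The argument gives the characterization in a form from which the polyhedron follows by solving one linear equation. Their further assertion, that a dual solution with every coefficient at a bound forces $\mathbf w=\mathbf 0$, is false as stated. We give a counterexample, and prove the assertion for all penalties above an explicit threshold.

## 1 Introduction

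A training problem $\mathcal P$ consists of points $\mathbf x_1,\dots,\mathbf x_l\in\mathbb R^N$, labels $y_i\in\{-1,1\}$ and a penalty $C>0$. Write $r_+=\max(r,0)$ and $\mathbf w_\Lambda=\sum_i\lambda_iy_i\mathbf x_i$. With the slack variables eliminated, the primal and dual programs of Cortes and Vapnik [2] are

$$
\text{(P)}\qquad \min_{\mathbf w,b}\ F(\mathbf w,b)=\tfrac12\|\mathbf w\|^2+C\,L(\mathbf w,b),\qquad L(\mathbf w,b)=\sum_i\bigl(1-y_i(\mathbf w\cdot\mathbf x_i+b)\bigr)_+,
$$

$$
\text{(D)}\qquad \max_{\Lambda}\ G(\Lambda)=\sum_i\lambda_i-\tfrac12\|\mathbf w_\Lambda\|^2,\qquad \sum_i\lambda_iy_i=0,\quad 0\le\lambda_i\le C.
$$

Let $K_1$ and $K_{-1}$ index the two classes, named so that $n=|K_{-1}|\le m=|K_1|$. Put

$$
\mathbf V=\sum_{i\in K_{-1}}\mathbf x_i,\qquad S_k=\Bigl\{\sum_{i\in A}\mathbf x_i\ :\ A\subseteq K_1,\ |A|=k\Bigr\}.
$$

Rifkin, Pontil and Verri [1], henceforth RPV, make three principal claims.

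1. If a nonzero dual solution has every $\lambda_i\in\{0,C\}$, then $\mathbf w=\mathbf 0$. This is their Theorem 4, on which their Theorem 7(b) depends.
2. An optimum with $\mathbf w=\mathbf 0$ exists exactly when $\mathbf V$ is a combination of the points of $K_1$ with weights in $[0,1]$ totalling $n$. This is their Theorem 7(a), proved from the KKT conditions.
3. The points whose addition to $K_1$ produces this situation form an explicit polyhedron. This is their Theorem 8, proved in an appendix by an iterative decomposition algorithm.

The first claim is false, and its failure is implicit in other work. Burges and Crisp [3] study solutions with all support vectors at bound, and the two-point example below goes back to them. Carmichael and Marron [4], building on Hastie et al. [5], show that for balanced classes and small $C$ the SVM direction is the difference of the class means.

The geometry we use is also known. The polytope $\frac1n\operatorname{conv}S_n$ is a reduced convex hull in the sense of Bennett and Bredensteiner [6] and of Crisp and Burges [7], who use such hulls to decide when a $\nu$-SVM can have a nontrivial solution. Bern and Eppstein [8, Section 3] optimize linear functions over these hulls by sorting, and we borrow that step. Abe [9] studies degeneracy for the squared hinge loss as well. No result from these papers is assumed below.

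In this note, we give short, self-contained proofs of the second and third claims at full strength (Theorems 5 and 8), and we repair the first (Theorem 7). The simplification comes from going directly from degeneracy to the condition $\mathbf V\in\operatorname{conv}S_n$. When this condition fails, a slight tilt of the best constant classifier lowers the objective.

## 2 Degenerate Training Problems

If $n=0$, then $(\mathbf w,b)=(\mathbf 0,1)$ has cost zero, and the second claim holds with all weights zero. We therefore assume $n\ge1$. The best constant classifier costs $2nC$, because

$$
L(\mathbf 0,b)=m(1-b)_++n(1+b)_+\ \ge\ n(1-b)+n(1+b)=2n=L(\mathbf 0,1). \tag{1}
$$

We first consider dual solutions at bounds.

**Definition 1** *A $\{0,C\}$-solution is a nonzero optimal solution of (D) whose coordinates all belong to $\{0,C\}$.*

**Example 2** Given any $C>0$, choose $a>0$ with $2a^2C\le1$. On the real line, take the point $a$ with label $1$ and the point $-a$ with label $-1$. The feasible dual vectors are $(\lambda,\lambda)$ with $0\le\lambda\le C$, and $G=2\lambda-2a^2\lambda^2$ increases on this interval. Hence $(C,C)$ is a $\{0,C\}$-solution. However,

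$$
F(2aC,0)=2a^2C^2+2C(1-2a^2C)=2C-2a^2C^2<2C.
$$

By (1), no primal optimum has $w=0$.

Requiring non-separable data does not help. Add the origin twice, once with each label. Then $G=\sum_{i=1}^4\lambda_i-\frac12a^2(\lambda_1+\lambda_2)^2$ is nondecreasing in each coordinate on $[0,C]^4$, so $(C,C,C,C)$ is optimal. Again $F(2aC,0)=4C-2a^2C^2$ is below the cost $4C$ of the best constant classifier.

This refutes RPV's Theorem 4 and the "only if" half of their Theorem 7(b). The error is in their Lemma 2, which says that a $\{0,C\}$-solution stays optimal when it is rescaled along with $C$. In the two-point example, the optimal $\lambda$ stops growing at $1/(2a^2)$.

A rescaling argument like theirs does work if $C$ is held fixed. Call an index set $I$ *balanced* if it meets the two classes in equally many indices, and put

$$
\mathbf u_I=\sum_{i\in I}y_i\mathbf x_i,\qquad C_0=\max\Bigl\{\frac{|I|}{\|\mathbf u_I\|^2}\ :\ I\text{ balanced},\ \mathbf u_I\ne\mathbf 0\Bigr\}.
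$$

If there is no such $I$, set $C_0=0$. The number $C_0$ is finite and depends only on the data.

**Lemma 3** *If $C>C_0$, every $\{0,C\}$-solution $\Lambda$ has $\mathbf w_\Lambda=\mathbf 0$.*

PROOF: The support $I$ of $\Lambda$ is balanced, and $\mathbf w_\Lambda=C\mathbf u_I$. For $0\le\theta\le1$ the vector $\theta\Lambda$ is feasible, with value $\theta C|I|-\frac12\theta^2C^2\|\mathbf u_I\|^2$. This value is greatest at $\theta=1$, so its derivative there is nonnegative, that is, $C\|\mathbf u_I\|^2\le|I|$. Since $C>C_0$, we must have $\mathbf u_I=\mathbf 0$. $\square$

We now turn to the main theorem. Of the material above, its proof uses only (1).

**Definition 4** *The problem $\mathcal P$ is **degenerate** if some minimizer of $F$ has $\mathbf w=\mathbf 0$.*

**Theorem 5** *For every $C>0$, the following are equivalent:*

*(i) $\mathcal P$ is degenerate.*

*(ii) $\mathbf V\in\operatorname{conv}S_n$.*

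*(iii) There are weights $\omega_i\in[0,1]$, $i\in K_1$, with $\sum_{i\in K_1}\omega_i=n$ and $\sum_{i\in K_1}\omega_i\mathbf x_i=\mathbf V$.*

*When they hold, every minimizer of $F$ has $\mathbf w=\mathbf 0$.*

PROOF:

(i $\Rightarrow$ ii) Suppose $\mathbf V\notin\operatorname{conv}S_n$. Then some $\mathbf u$ satisfies $\mathbf u\cdot(\mathbf s-\mathbf V)>0$ for all $\mathbf s\in S_n$.¹ Let $A\subseteq K_1$ index the $n$ smallest values of $\mathbf u\cdot\mathbf x_i$, with ties broken arbitrarily. Let $t$ be the largest of these $n$ values, and let $\mathbf s=\sum_{i\in A}\mathbf x_i$.

For small $\varepsilon>0$, consider the classifier $\mathbf x\mapsto1+\varepsilon(\mathbf u\cdot\mathbf x-t)$. Its loss at $\mathbf x_i$ is

$$
\varepsilon(t-\mathbf u\cdot\mathbf x_i)\ \text{ on }A,\qquad 0\ \text{ on }K_1\setminus A,\qquad 2+\varepsilon(\mathbf u\cdot\mathbf x_i-t)\ \text{ on }K_{-1}.
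$$

Since $|A|=|K_{-1}|$, the terms in $t$ cancel in the sum, and

$$
F(\varepsilon\mathbf u,\,1-\varepsilon t)=2nC-\varepsilon C\,\mathbf u\cdot(\mathbf s-\mathbf V)+\tfrac12\varepsilon^2\|\mathbf u\|^2 .
$$

For small $\varepsilon$ this is less than $2nC$. By (1), $\mathcal P$ is not degenerate.

(ii $\Rightarrow$ iii) Write $\mathbf V$ as a convex combination of sums over $n$-element subsets of $K_1$. The same combination of the indicator vectors of those subsets gives the weights.

(iii $\Rightarrow$ i) We have $r_+\ge\omega r$ whenever $0\le\omega\le1$. So for every $(\mathbf w,b)$,

$$
L(\mathbf w,b)\ \ge\ \sum_{i\in K_{-1}}(1+\mathbf w\cdot\mathbf x_i+b)+\sum_{i\in K_1}\omega_i(1-\mathbf w\cdot\mathbf x_i-b)\ =\ 2n .
$$

Thus $F(\mathbf w,b)\ge F(\mathbf 0,1)+\frac12\|\mathbf w\|^2$. Hence $(\mathbf 0,1)$ is a minimizer, and every minimizer has $\mathbf w=\mathbf 0$. $\square$

> ¹ Take $\mathbf u=\mathbf z-\mathbf V$, where $\mathbf z$ is the point of $\operatorname{conv}S_n$ nearest to $\mathbf V$. Moving from $\mathbf z$ toward $\mathbf s$ cannot reduce the distance to $\mathbf V$, so $\mathbf u\cdot(\mathbf s-\mathbf z)\ge0$. Therefore $\mathbf u\cdot(\mathbf s-\mathbf V)\ge\|\mathbf u\|^2>0$.

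The equivalence of (i) and (iii) is RPV's Theorem 7(a). Since (ii) does not involve $C$, degeneracy does not depend on $C$. RPV need that fact, and the structure of the dual solutions (their Lemma 6), before they can prove the theorem. Here both are consequences.

**Corollary 6** *Let $\mathcal P$ be degenerate. The optimal thresholds are $b=1$ if $m>n$, and all $b\in[-1,1]$ if $m=n$. The dual optimal solutions are exactly the vectors with $\lambda_i=C$ on $K_{-1}$ and $\lambda_i=C\omega_i$ on $K_1$, where the $\omega_i$ satisfy (iii).*

PROOF: The thresholds listed are the cases of equality in (1). For feasible $\Lambda$, the two classes carry equal total weight, so

$$
G(\Lambda)=2\sum_{i\in K_{-1}}\lambda_i-\tfrac12\|\mathbf w_\Lambda\|^2\le2nC .
$$

Equality holds exactly when $\lambda_i=C$ on $K_{-1}$ and $\mathbf w_\Lambda=\mathbf 0$. The feasible vectors with these two properties are the ones in the statement, and at least one exists by Theorem 5. $\square$

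We can now repair the statements about $\{0,C\}$-solutions. The condition $\mathbf V\in S_n$ says that the weights in (iii) can be taken in $\{0,1\}$.

**Theorem 7**

*a. For every $C>0$, there is a $\{0,C\}$-solution with $\mathbf w_\Lambda=\mathbf 0$ if and only if $\mathbf V\in S_n$.*

*b. For $C>C_0$, there is a $\{0,C\}$-solution if and only if $\mathbf V\in S_n$. In that case every primal optimum has $\mathbf w=\mathbf 0$.*

PROOF:

(a, $\Leftarrow$) Apply Theorem 5 and Corollary 6 with weights in $\{0,1\}$.

(a, $\Rightarrow$) Let $I$ be the support of the solution. Suppose $I$ omits some $j\in K_{-1}$. Since $I$ is balanced and $m\ge n$, it also omits some $i\in K_1$. Raising $\lambda_i$ and $\lambda_j$ from $0$ to a small $\varepsilon>0$ preserves feasibility and increases $G$ by $2\varepsilon-\frac12\varepsilon^2\|\mathbf x_i-\mathbf x_j\|^2>0$, a contradiction. So $I$ consists of $K_{-1}$ and $n$ indices of $K_1$, and $\mathbf u_I=\mathbf 0$ gives $\mathbf V\in S_n$.

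(b) Combine Lemma 3, part (a) and Theorem 5. $\square$

Thus RPV's Theorems 4 and 7(b) hold whenever $C>C_0$. For the two-point data of Example 2 we have $C_0=1/(2a^2)$, and both statements fail for every $C\le C_0$. The threshold is therefore exact for those data.

## 3 The Polyhedron of Degenerating Points

Let $\mathbf{X_D}$ be the set of points $\mathbf x$ such that adding the example $(\mathbf x,1)$ to $\mathcal P$ gives a degenerate problem. We write $\operatorname{cone}T$ for the set of nonnegative combinations of elements of $T$, and note that $S_0=\{\mathbf 0\}$. The next result is RPV's Theorem 8.

**Theorem 8** *If $\mathcal P$ is not degenerate, then*

$$
\mathbf{X_D}=\operatorname{conv}(\mathbf V-S_{n-1})+\operatorname{cone}(\mathbf V-S_n).
$$

PROOF: Adding $(\mathbf x,1)$ leaves $n$ and $\mathbf V$ unchanged and replaces $S_n$ by $(\mathbf x+S_{n-1})\cup S_n$. By Theorem 5, $\mathbf x\in\mathbf{X_D}$ if and only if

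$$
\mathbf V=\theta(\mathbf x+\mathbf p)+(1-\theta)\mathbf q
$$

for some $\mathbf p\in\operatorname{conv}S_{n-1}$, $\mathbf q\in\operatorname{conv}S_n$ and $\theta\in[0,1]$. The value $\theta=0$ is impossible, since $\mathcal P$ is not degenerate. So the equation is equivalent to

$$
\mathbf x=(\mathbf V-\mathbf p)+\alpha(\mathbf V-\mathbf q),\qquad \alpha=\frac{1-\theta}{\theta}, \tag{2}
$$

and $\alpha$ ranges over $[0,\infty)$ as $\theta$ ranges over $(0,1]$. $\square$

In particular, $\mathbf{X_D}$ is a nonempty polyhedron. Its extreme points lie in $\mathbf V-S_{n-1}$, and its extreme rays have directions in $\mathbf V-S_n$. It is unbounded because $S_n$ is nonempty and does not contain $\mathbf V$. Equation (2) also gives the distance bound in RPV's Theorem 9.

**Corollary 9** *Let $\mathcal P$ be non-degenerate and put $\mathbf c=\mathbf V/n$. Suppose a unit vector $\mathbf u$ satisfies $\mathbf u\cdot(\mathbf x_i-\mathbf c)\ge d\ge0$ for all $i\in K_1$. Then $\mathbf u\cdot(\mathbf x-\mathbf c)\le-(n-1)d$ for all $\mathbf x\in\mathbf{X_D}$.*

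PROOF: By (2), $\mathbf x-\mathbf c=\bigl((n-1)\mathbf c-\mathbf p\bigr)+\alpha(n\mathbf c-\mathbf q)$. The inner products of these two terms with $\mathbf u$ are at most $-(n-1)d$ and $-\alpha nd\le0$, respectively. $\square$

## 4 Kernels and Closing Remarks

The proofs hold in any real Hilbert space, since the only compactness they use is that of the convex hull of a finite set. They therefore cover kernel SVMs, with each $\mathbf x_i$ replaced by its feature vector. The polyhedron of Theorem 8 then lies in feature space, and its points need not be images of input points.

Like RPV, we added the new point to the larger class. Theorem 5 settles the other label too. If $m>n$, adding $(\mathbf x,-1)$ gives a degenerate problem exactly when $\mathbf x$ lies in the bounded polytope $\operatorname{conv}S_{n+1}-\mathbf V$. If $m=n$, Theorem 8 applies with the classes exchanged.

Finally, we explain why no counterpart of RPV's appendix is needed. Their algorithm decomposes fractional weights into combinations of subsets, which is in essence the implication (iii) $\Rightarrow$ (ii). The cycle of implications in Theorem 5 requires only the reverse one, which is a matter of averaging. The decomposition then follows by way of (i).

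## References

[1] R. Rifkin, M. Pontil and A. Verri. A note on support vector machine degeneracy. MIT A.I. Memo 1661, 1999. Also in *Algorithmic Learning Theory*, LNAI 1720, 252–263, 1999. Statement numbers refer to the memo version dated May 1999.

[2] C. Cortes and V. Vapnik. Support-vector networks. *Machine Learning*, 20:273–297, 1995.

[3] C. J. C. Burges and D. J. Crisp. Uniqueness of the SVM solution. In *Advances in Neural Information Processing Systems 12*, 223–229, 1999.

[4] I. Carmichael and J. S. Marron. Geometric insights into support vector machine behavior using the KKT conditions. arXiv:1704.00767, 2017.

[5] T. Hastie, S. Rosset, R. Tibshirani and J. Zhu. The entire regularization path for the support vector machine. *Journal of Machine Learning Research*, 5:1391–1415, 2004.

[6] K. P. Bennett and E. J. Bredensteiner. Duality and geometry in SVM classifiers. In *Proceedings of the 17th International Conference on Machine Learning*, 57–64, 2000.

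[7] D. J. Crisp and C. J. C. Burges. A geometric interpretation of $\nu$-SVM classifiers. In *Advances in Neural Information Processing Systems 12*, 244–250, 1999.

[8] M. Bern and D. Eppstein. Optimization over zonotopes and training support vector machines. arXiv:cs/0105017, 2001.

[9] S. Abe. Analysis of support vector machines. In *Proceedings of the 12th IEEE Workshop on Neural Networks for Signal Processing*, 89–98, 2002.
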